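# Model size and optimal convergence rates for generalized Bayesian learning with heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast generalized Bayes estimators can learn from heavy-tailed losses when the likelihood, the prior and the hyperparameters are chosen freely before the data are seen. We consider $d=n^{\mathcal C}$ hypotheses with $\mathcal C\ge3$, a convex risk, a loss envelope with $r\ge2$ moments, and worst-case guarantees holding with probability $1-n^{-c}$ for every $c$. Under Bernstein's condition with exponent one, the best rate exponent of a model with $K$ parameter values is exactly
$$1-\frac1{(r+1)3^{k-1}}\qquad\text{whenever}\qquad d^k\le K\le (d/n^2)^{k+1}.$$
Thus no model of polynomial size attains the minimax exponent. Under the multi-scale Bernstein condition with $J$ cells, the lower bound persists up to $K=(d/n^2)^{k+J}$. For one-sparse linear regression with skewed, heteroscedastic errors and no hyperparameters, the exponent $r/(r+1)$ is a barrier already at 95% confidence.

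**Keywords:** Bayesian learning, lower bound, hierarchical model, heavy-tailed loss, Bernstein condition

## 1. Introduction

A generalized Bayesian method multiplies a prior by one factor per observation. This product form makes sequential updating coherent [3], and it leaves much freedom. The factor may be a tempered likelihood, the exponential of a truncated loss, or a heavy-tailed error density with unknown scale and shape. One might expect some such choice to be as accurate as any other estimator.

Ho, Nguyen, Dinh and Nguyen [1] analyzed the generalized Bayes estimator under the multi-scale Bernstein condition of [2], with exponent $\alpha$ and a loss envelope having $r$ moments. For a sufficiently regular prior, they obtained excess risk $n^{-\beta}$ with $\beta$ up to $(1-2\sqrt{\mathcal C/r})/(2-\alpha)$, where $\mathcal C$ measures entropy. They asked for sharper upper bounds and for lower bounds. The benchmark is the exponent $1/(2-\alpha)$, which is minimax already for bounded losses [4].

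We ask how much of this gap can be closed by *any* product likelihood, and we work with finite classes of polynomial size. At high confidence, the answer depends on the number $K$ of parameter values, hyperparameters included.

- Under the ordinary Bernstein condition, the optimal exponent is a staircase in $\log K/\log d$. For $r=2$, $\alpha=1$ and $d$ a large enough power of $n$, models of size $d,d^2,d^3$ have optimal exponents $2/3,\ 8/9,\ 26/27$.
- At confidence $1-e^{-\log^3n}$, reaching the minimax rate up to logarithms takes $\log K\asymp\log d\,\log\log n$.
- Non-uniqueness of the optimal hypothesis, which [1] was designed to allow, has a price. With $J$ cells, the exponent stays at its lowest step for all $d\le K\le(d/n^2)^{J+1}$.

We also prove a lower bound at fixed confidence for Bayesian linear regression without hyperparameters.

**Related work.** Upper bounds for generalized posteriors with unbounded losses appear in [5, 6], and [6] treats heavy tails by capping the loss. Tournaments achieve optimal rates under weak moment assumptions [7, 8]. Mathieu and Minsker [9] improve robust risk minimization by a second step around a preliminary estimate. Our upper bound iterates that idea inside a single likelihood.

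The lower bounds we know of concern particular losses, such as least squares [10] and Huber's loss [11], or convex M-estimation in a planted regression model [12]. We borrow from [10, 11] the use of rare large observations. Our bounds cover all likelihoods and priors, and we are not aware of earlier ones that depend on the size of the hyperparameter space.

The main proof adapts tools from complexity theory: matrix scaling [13], as used for sign-rank [14] and in tropical form in [15], the approximation of densities by functions of few coordinates [16, 17], and the maximal-term argument for decision lists (see [18]). The regression proof is a cyclic monotonicity argument in the spirit of [19].

## 2. Mathematical framework

Let $D=(Z_1,\dots,Z_n)$ be independent copies of $Z=(X,Y)\sim P$. Let $\mathcal H$ be a class of $d\ge2$ functions with convex hull $\overline{\mathcal H}$, and let $\ell(h)=\ell(Z,h)$ be a loss. Write
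$$R(h)=\mathbb E\,\ell(h),\qquad \gamma^*=\min_{\mathcal H}R,\qquad \Delta(h)=R(h)-\gamma^*.$$

A *model of size $K$* consists of a set $\Omega$ with $K$ elements, a prior $\mu$ on $\Omega$, a hypothesis $h_\omega\in\mathcal H$ for each $\omega$, and a generalized likelihood $Q(z\mid\omega)\in(0,\infty)$. Its posterior and its estimator are
$$p_D(\omega)\propto\mu(\omega)\prod_{i=1}^nQ(Z_i\mid\omega),\qquad \hat h=\sum_\omega p_D(\omega)h_\omega .$$
The model may depend on $n$, $\ell$, $\mathcal H$, the confidence level and the constants below, but not on $P$ or the data. The estimator of [1] has $\Omega=\mathcal H$ and $Q=e^{-\ell}$. A hierarchical model has $\Omega=\mathcal H\times\{\text{hyperparameters}\}$.

**Assumption 1 (Convex risk).** $R$ is convex on $\overline{\mathcal H}$.

**Assumption 2 (Multi-scale Bernstein condition).** $\mathcal H$ can be partitioned into at most $J$ cells, each with a designated minimizer of $R$ over $\mathcal H$. If $h^\circ$ is the minimizer designated for the cell of $h$, then $\mathbb E[\ell(h)-\ell(h^\circ)]^2\le B\Delta(h)^\alpha$. Here $0<\alpha\le1$.

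**Assumption 3 (Integrable envelope).** $\mathbb E\max_{h\in\mathcal H}|\ell(h)|^r\le W^r$, where $r\ge2$.

Let $\mathcal P_J$ be the set of distributions satisfying these assumptions. The case $J=1$ is the ordinary Bernstein condition. Our finite class plays the role of the polynomial-size net in [1], and the bound on its size replaces the entropy conditions used there.

Define
$$\theta=\frac{2-\alpha-r(1-\alpha)}{r+2-\alpha},\qquad \rho=\frac{\alpha}{4-\alpha},\qquad \beta_k=\frac{1-\theta\rho^{k-1}}{2-\alpha}.$$
Then $\theta\le1/(r+1)$, $\rho\le1/3$ and $\beta_1=r/(r+2-\alpha)$. We assume $\theta>0$, which always holds when $\alpha=1$. Otherwise one can lower $r$ until $\theta=0$, and Theorem 1 gives the minimax exponent with $k=1$.

For an effective sample size $\nu\ge1$, put
$$\epsilon_s=\nu^{-\beta_s},\qquad M_s=\nu\epsilon_s^{2-\alpha}=\nu^{\theta\rho^{s-1}}.$$
Both bounds rest on the identities
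$$(\nu\epsilon_1)^r\epsilon_1^{2-\alpha}=1,\qquad (\nu\epsilon_s)^2\epsilon_s^{2-\alpha}=M_s^2\epsilon_s^\alpha=\epsilon_{s-1}^\alpha\quad(s\ge2).\tag{1}$$

## 3. Optimal concentration rates

### 3.1. Posterior concentration

**Theorem 1 (Upper bound).** *Suppose that $J=1$ or $k=1$. Let $\delta\in(0,1)$, $\nu=n/\log(kd^2/\delta)\ge1$ and $a=16\max(B,W,1)$. There is a model of size $d^k$ such that, for every $P\in\mathcal P_J$, with probability at least $1-\delta$,*
$$p_D\{\omega:\Delta(h_\omega)>16a\epsilon_k\}\le2^{-n}\qquad\text{and}\qquad\Delta(\hat h)\le17a\,\nu^{-\beta_k}.$$

The model has $\Omega=\mathcal H^k$, the uniform prior, and $h_\omega=h_k$ for $\omega=(h_1,\dots,h_k)$. Let $\psi_s$ be clipping to $[-T_s,T_s]$, where $T_s=a\nu\epsilon_s$. With the convention $\ell(z,h_0)=0$, set
$$Q(z\mid\omega)=\exp\Big\{-\sum_{s=1}^k\Lambda_s\,\psi_s\big(\ell(z,h_s)-\ell(z,h_{s-1})\big)\Big\},\qquad\Lambda_s=kn(2\nu)^{k-s}.$$
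Each hypothesis serves as a reference for the next. A more accurate reference permits tighter clipping at the same bias. The proof is in the Appendix.

### 3.2. Lower bound

Consider the class $h_u(x)=x_u$, $u\in[d]$, with the linear loss
$$\ell((x,y),h)=-y\,h(x),\qquad (x,y)\in[0,1]^d\times[0,\infty).\tag{2}$$
Its risk is affine, and it is Lipschitz in $L_2(P_X)$ with constant $\|Y\|_2$.

**Theorem 2 (Lower bound).** *Consider problem (2) with $B\ge10$ and $W\ge2$. For each $J$ there is $n_0(J)$ such that the following holds for $n\ge n_0(J)$ and $d\le\exp(n^{1/10})$. Let $L\ge5$ be an integer, let $\nu=n^{1+1/L}$, and let $k\ge1$ satisfy $M_k\ge10J$. For every model of size*
$$K\le(d/n^2)^{k+J}$$
*there is $P\in\mathcal P_J$ such that*
$$\mathbb P\Big(\Delta(\hat h)\ge\frac{\nu^{-\beta_k}}{16J(k+J)}\Big)\ge n^{-JL}d^{-3(k+J)}.$$

Put $t=k+J$. The proof has two steps.

**Step 1:** We construct distributions in which only $t$ hypotheses are competitive. Some observations reveal which ones these are, while other observations determine how they compare. The comparison is cyclic, so a hypothesis cannot be recognized as optimal without examining all $t$ competitors.

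**Step 2:** We show that, for some choice of the competitors, no parameter value examines all of them.

For Step 1, let $m_s=\lfloor M_s\rfloor$ and $\Sigma=\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_k}$. Then
$$\sum_sm_s\le|\Sigma|\le\nu^{\theta/(1-\rho)}\le\nu^{1/2}\le n^{3/5}.$$
We call elements of $\Sigma$ *words* and their coordinates *levels*. For distinct words, write $\xi\prec\xi'$ if $\xi'_s=\xi_s+1\pmod{m_s}$ at the first level $s$ where they differ.

Let $S\subset[d]$ have $t$ elements, and let $\tau\in\Sigma^S$ assign a word to each of them. A *chain* is a subset of $S$ that can be ordered so that $\tau_u\prec\tau_v$ whenever $u$ comes before $v$. Its last element is its *head*. An *arrangement* of $\tau$ is a partition of $S$ into at most $J$ chains. Subsets of chains are chains, and we have the following extension property.

> **(E)** For every chain with at most $k$ elements, there is a word $\xi$ such that $\tau_u\prec\xi$ for all $u$ in the chain.

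Indeed, the elements other than the head number at most $k-1$, so there is a level $s$ at which none of them first differs from the head. Obtain $\xi$ by adding one to the head's word at level $s$. An element that first differs from the head before level $s$ has the same relation to $\xi$ as to the head. Every other element agrees with the head through level $s$, so it precedes $\xi$ at that level.

Given $S$ and $\sigma\in\Sigma^d$, we define observations indexed by *labels* $0$ and $(s,i)$, where $s\le k$ and $i\in\mathbb Z_{m_s}$:
$$z_0(S)=(\mathbf 1_S,\,1),\qquad z_{s,i}(\sigma)=\Big(\Big(\frac{(i+\sigma_{u,s})\bmod m_s}{m_s}\Big)_{u\in[d]},\ \nu\epsilon_s\Big).$$
Let $\bar\pi$ give mass $1/\nu$ to each label $(s,i)$ and the remaining mass to $0$. A sequence of $n$ of these labels is *regular* if no label $(s,i)$ occurs more than $L$ times. A fixed label $(s,i)$ does so with probability at most $(n/\nu)^{L+1}/(L+1)!\le1/(2n)$. Hence the regular sequences have $\bar\pi^n$-probability at least $1/2$.

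**Lemma 1.** *For every $S$, $\sigma$ and arrangement of $\sigma_S$, there is $P\in\mathcal P_J$ such that:*

1. *every $u\in[d]$ that is not a head has $\Delta(h_u)\ge\epsilon_k/2$;*
2. *$P$ is obtained by drawing a label from a law $\pi$ (which has one additional label) and returning the corresponding observation, and $\pi^n(\iota)\ge n^{-JL}\bar\pi^n(\iota)$ for every regular sequence $\iota$.*

For Step 2, let $\sigma$ be uniform on $\Sigma^d$. The likelihood may take values of wildly different orders. The next lemma removes this difficulty by a rescaling that leaves the posterior unchanged.

**Lemma 2.** *Given $K$ positive functions $f_\omega$ on $\Sigma^d$, there is a positive function $\lambda$ such that the functions $g_\omega=\lambda f_\omega$ satisfy*
$$g_\omega\le\Gamma\,\mathbb E[g_\omega\mid\sigma_U]\quad\text{for all }U\subset[d]\text{ with }1\le|U|\le t,\tag{3}$$
*where $\Gamma=2Kd^t$.*

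**Lemma 3.** *Let $g>0$ satisfy (3) with $\Gamma\ge e^2$, and fix $v\in[d]$. Apart from at most $(32e^2t^2|\Sigma|^3\log\Gamma)^{t-1}$ exceptions, every $t$-element set $S\ni v$ has the following property. For each $\tau\in\Sigma^S$ there is $w\in S\setminus\{v\}$ such that*
$$\mathbb E[g\mid\sigma_S=\tau']\ge\tfrac12\,\mathbb E[g\mid\sigma_S=\tau]$$
*for all $\tau'$ that agree with $\tau$ outside $w$.*

The three lemmas are proved in the Appendix.

*Proof of Theorem 2.* Fix a regular label sequence, with counts $N_0$ and $N_{s,i}$. As a function of $(S,\sigma)$, the posterior is proportional to $c_\omega(S)f_\omega(\sigma)$, where
$$c_\omega(S)=\mu(\omega)Q(z_0(S)\mid\omega)^{N_0},\qquad f_\omega(\sigma)=\prod_{s,i}Q(z_{s,i}(\sigma)\mid\omega)^{N_{s,i}}.$$
By Lemma 2 we may replace $f_\omega$ by $g_\omega$. Let $v(\omega)\in[d]$ be the index of $h_\omega$.

*Choice of $S$.* Since $K\ge1$, we have $d\ge n^2$. Since $M_k\ge10$, we have $3^k\le\log\nu$. Also $\log\Gamma\le2t\log d\le2tn^{1/10}$. Thus $32e^2t^3|\Sigma|^3\log\Gamma<n^2$ for large $n$. Apply Lemma 3 to each pair $(g_\omega,v(\omega))$. The total number of exceptions is less than
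$$K(n^2/t)^t\le(d/t)^t\le\binom dt.$$
Fix a set $S$ that is not an exception for any $\omega$, and put
$$G_\omega(\tau)=c_\omega(S)\,\mathbb E[g_\omega\mid\sigma_S=\tau],\qquad G=\sum_\omega G_\omega .$$

*Choice of the words on $S$.* Call $\omega$ *wrong* for an arrangement if $v(\omega)$ is not a head. We claim that some $\tau$ and some arrangement of it satisfy
$$\sum_{\omega\text{ wrong}}G_\omega(\tau)\ge\frac{G(\tau)}{4Jt}.\tag{4}$$
By (E) there is a chain of length $k+1$. Adding $J-1$ singletons shows that some $\tau$ admits an arrangement. Among all such $\tau$, choose one that maximizes $G$, and fix an arrangement of it. If the wrong parameters contribute at least $G(\tau)/2$, we are done.

Otherwise, Lemma 3 assigns an index $w(\omega)\ne v(\omega)$ in $S$ to each parameter that is not wrong. There are at most $Jt$ possible pairs $(v(\omega),w(\omega))$, so the parameters sharing some pair $(v,w)$ contribute at least $G(\tau)/(2Jt)$.

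Delete $w$ from the arrangement. If fewer than $J$ chains remain, make $v$ a chain by itself. If $J$ chains remain, the chain of $v$ has at most $(t-1)-(J-1)=k$ elements. In both cases (E) supplies a new word for $w$ that lets us append $w$ after $v$.

The resulting $\tau'$ has an arrangement in which $v$ is not a head. The selected parameters are now wrong, and they contribute at least $G(\tau)/(4Jt)\ge G(\tau')/(4Jt)$. This proves (4), with $\tau'$ in place of $\tau$.

*Probability of an error.* Take $\tau$ and an arrangement satisfying (4), and condition on $\sigma_S=\tau$. Let $V(\sigma)=\sum_\omega c_\omega(S)g_\omega(\sigma)$, and let $b(\sigma)$ be the posterior mass of the wrong parameters. Then (4) reads $\mathbb E[bV]\ge\mathbb EV/(4Jt)$, while (3) gives $V\le\Gamma\,\mathbb EV$. Therefore
$$\mathbb P_\sigma\Big(b\ge\frac1{8Jt}\Big)\ge\frac1{8Jt\Gamma}.$$

The triple consisting of $S$, $\tau$ and the arrangement depends on the label sequence. There are at most $(dJ|\Sigma|)^t$ triples, so one of them serves a set of regular sequences of $\bar\pi^n$-probability at least $\frac12(dJ|\Sigma|)^{-t}$. By Fubini's theorem, there is a fixed $\sigma$ extending this $\tau$ such that
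$$\bar\pi^n\Big(\iota\text{ is regular and }b\ge\frac1{8Jt}\Big)\ge\frac1{32JtK(J|\Sigma|)^td^{2t}}\ge d^{-3t}$$
for large $n$. Take $P$ from Lemma 1. Under $P$ this event has probability at least $n^{-JL}d^{-3t}$. Since the risk is affine, on this event $\Delta(\hat h)\ge b\,\epsilon_k/2\ge\epsilon_k/(16Jt)$. ∎

### 3.3. Learning rates

In this subsection $B\ge10$, $W\ge2$ and $d=n^{\mathcal C}$ for an integer $\mathcal C\ge3$. Let $\beta^*(A,J)$ be the supremum of the exponents $\beta$ with the following property: for every $c>0$ and all large $n$, every problem with $d$ hypotheses has a model of size at most $n^A$ such that
$$\sup_{P\in\mathcal P_J}\mathbb P\big(\Delta(\hat h)>n^{-\beta}\big)\le n^{-c}.$$

**Corollary 1.** *If $A\le(k+J)(\mathcal C-2)$, then $\beta^*(A,J)\le\beta_k<1/(2-\alpha)$. Moreover,*
$$\beta^*(A,1)=\beta_k\quad\text{if }k\mathcal C\le A\le(k+1)(\mathcal C-2),$$
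$$\beta^*(A,J)=\beta_1\quad\text{if }\mathcal C\le A\le(J+1)(\mathcal C-2).$$

*Proof.* Given $\beta>\beta_k$, apply Theorem 2 with a fixed $L$ such that $(1+1/L)\beta_k<\beta$. For the matching bounds, apply Theorem 1 with $\delta=n^{-c}$. ∎

The lowest step $\beta_1$ already exceeds the exponent in [1], since $\theta<2\sqrt{\mathcal C/r}$. For any fixed polynomial size, it is also the last step once $J$ is large enough.

**Corollary 2.** *Let $J=1$, $\delta=e^{-\log^3n}$ and $\kappa_n=\log\log n/\log(1/\rho)$. To guarantee $\Delta(\hat h)\le n^{-1/(2-\alpha)}(\log n)^{O(1)}$ with probability $1-\delta$, uniformly over $\mathcal P_1$, size $d^{(1+o(1))\kappa_n}$ is sufficient. For problem (2), size $(d/n^2)^{(1-o(1))\kappa_n}$ is necessary.*

*Proof.* Recall that $\epsilon_k=(M_k/\nu)^{1/(2-\alpha)}$. In Theorem 1, the choice $k=1+\lceil\kappa_n\rceil$ gives $M_k\le e$. In Theorem 2, fix $\eta\in(0,1)$ and take $L=\lceil\log n\rceil$ and $k=\lfloor(1-\eta)\kappa_n\rfloor$. Then $\nu\le en$ and $M_k\ge\exp(\theta\log^\eta n)$, which exceeds every power of $\log n$. The failure probability is at least $\exp(-O(\log^2n))>\delta$. ∎

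The lower bounds also cover continuous hyperparameters. Suppose that $\Omega=\mathcal H\times[0,1]^m$, and that $\log Q$ is $n^b$-Lipschitz in the hyperparameter, in the sup norm, whenever $0\le y\le n$. All responses in our construction lie in this range. Rounding to a grid of mesh at most $n^{-b-1}$ changes the posterior mass of each hypothesis by a factor of at most $e^2$. Theorem 2 then applies with $K=d\lceil n^{b+1}\rceil^m$, at the cost of a factor $e^2$ in the excess risk. Hence no such family with fixed $m$ and $b$ attains the minimax exponent.

## 4. Limits to the robustness of Bayesian linear regression

Theorem 2 concerns small failure probabilities. We now show that the first step of the staircase appears at fixed confidence in a well-specified regression problem. Let
$$Y=X_{u^*}+\xi,\quad X\in[0,1]^d,\quad\mathbb E[\xi\mid X]=0,\quad\mathbb E[\xi^2\mid X]\le3,\quad\mathbb E|\xi|^r\le3,\tag{5}$$
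where $u^*\in[d]$ and the distribution of $X$ are unknown.

Take $h_u(x)=x_u$ and the loss $(y-h(x))^2-y^2$, so that $\Delta(h)=\mathbb E(h(X)-X_{u^*})^2$. Assumptions 1–3 hold with $J=\alpha=1$, $B=13$ and $W=7$. For $d$ polynomial in $n$, Theorem 1 gives the exponent $r/(r+1)$ without hyperparameters.

**Theorem 3.** *Let $n\ge n_0(r)$ and $d\ge n$. For every prior and every generalized likelihood with $\Omega=\mathcal H$, some distribution of the form (5) satisfies*
$$\mathbb P\Big(\Delta(\hat h)>\frac{n^{-r/(r+1)}}{300}\Big)>\frac1{20}.$$

The proof is in the Appendix. In particular, replacing the Gaussian likelihood by a Student, Huber or any other fixed likelihood cannot beat $n^{-2/3}$ when $r=2$. One additional hypothesis-valued parameter gives $n^{-8/9}$ up to logarithms, for polynomial $d$.

The errors in the proof are skewed and depend on $X$. The theorem is therefore consistent with the positive result of [1] for independent $t$-distributed errors.

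## 5. Discussions and Conclusions

With heavy-tailed losses, the product form of the likelihood limits the rate of learning, and the size of the model determines the limit. Under the ordinary Bernstein condition, each additional reference hypothesis multiplies the gap to the minimax exponent by $\alpha/(4-\alpha)$. At high confidence, no other model of comparable size does better.

Several questions remain. For $J\ge2$, our bounds match only on the first step. We do not know whether Theorem 2 holds at fixed confidence for hierarchical models, and we leave open the sizes between $(d/n^2)^{k+1}$ and $d^{k+1}$. Our lower bounds are worst-case statements for finite classes, with a distribution that changes with $n$. They do not cover likelihoods selected from the data by a non-Bayesian rule, and we do not claim that the examples satisfy the universal entropy condition of [1].

## Appendix A. Detailed proofs

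### Proof of Theorem 1

Fix $s\le k$ and $h$ with $\Delta:=\Delta(h)>16a\epsilon_s$. If $s\ge2$, fix $h'$ with $\Delta(h')\le16a\epsilon_{s-1}$. If $s=1$, put $\ell(h')=0$. Define
$$g=\ell(h)-\ell(h^\circ),\qquad b=\ell(h^\circ)-\ell(h'),\qquad\tilde g=\psi_s(b+g)-\psi_s(b).$$
Then $\tilde g$ lies between $0$ and $g$, and $|\tilde g|\le2T_s$. It equals $g$ when $|b|$ and $|g|$ are both at most $T_s/2$. Hence
$$|\mathbb E\tilde g-\Delta|\le\sqrt{B\Delta^\alpha\,\mathbb P(|b|>T_s/2)}+2B\Delta^\alpha/T_s.\tag{6}$$

For $s=1$, Markov's inequality and (1) bound the probability in (6) by $(2W/T_1)^r\le\epsilon_1^{2-\alpha}$. For $s\ge2$ we have $J=1$, so Assumption 2 applied to $h'$ bounds it by
$$4B(16a\epsilon_{s-1})^\alpha/T_s^2=4B(16a)^\alpha a^{-2}\epsilon_s^{2-\alpha}.$$
Since $\Delta^\alpha\le\Delta^2(16a\epsilon_s)^{\alpha-2}$, the first term of (6) is at most $\Delta/8$ in both cases. The second is at most $2B\Delta/(aM_s)\le\Delta/8$.

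By Bernstein's inequality, with probability at least $1-e^{-n/\nu}$, the sample mean of $\tilde g$ is at least
$$\mathbb E\tilde g-\sqrt{2B\Delta^\alpha/\nu}-\frac{4T_s}{3\nu}\ge\mathbb E\tilde g-\frac\Delta8-\frac\Delta{12}\ge\frac\Delta2 .$$
There are at most $kd^2$ triples $(s,h,h')$, so this holds for all of them with probability at least $1-\delta$. We work on that event.

Let $\omega$ satisfy $\Delta(h_k)>16a\epsilon_k$, and let $s$ be the first index with $\Delta(h_s)>16a\epsilon_s$. Replace each of $h_s,\dots,h_k$ by $h_s^\circ$. In the sample mean of $-\log Q$, the earlier terms are unchanged and the $s$th term decreases by at least $8a\Lambda_s\epsilon_s$. The later terms become zero, which is an increase of at most
$$\sum_{j>s}\Lambda_jT_j\le a\Lambda_s\epsilon_s\frac{\nu}{2\nu-1}\le a\Lambda_s\epsilon_s .$$
The net decrease is at least $7a\Lambda_s\epsilon_s\ge kn/\nu$, because $\epsilon_s\ge1/\nu$. Thus $p_D(\omega)\le\exp(-kn^2/\nu)\le d^{-2kn}$. Summing over at most $d^k$ parameters proves the first claim.

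By convexity, $\Delta(\hat h)\le16a\epsilon_k+2W2^{-n}$. The second claim follows from $2^{-n}\le1/n\le\epsilon_k$. ∎

### Proof of Lemma 1

By (1) and $M_k\ge10J$, for $2\le s\le k$,
$$\epsilon_s/\epsilon_{s-1}\le(\epsilon_s/\epsilon_{s-1})^\alpha\le1/(100J^2).$$

*Construction.* Call $(s,i)$ *light* if $i=-\sigma_{v,s}$ for some head $v$. Let $\pi$ give mass $1/(m_s\nu)$ to each light label and $1/\nu$ to every other label $(s,i)$.

With all masses equal to $1/\nu$, level $s$ would contribute $\epsilon_s(m_s-1)/2$ to $\mathbb E[YX_u]$, whatever $u$ is. Its actual contribution is therefore $\epsilon_s(m_s-1)/2-e_s(u)$, with $0\le e_s(u)\le J\epsilon_s$. Put $e(u)=\sum_se_s(u)\le2J\epsilon_1$.

The additional label has mass $2J/\nu$. Its observation has $Y=\nu\epsilon_1$, with $X_u=e(v)/(2J\epsilon_1)$ for $u$ in the chain headed by $v$, and $X_u=0$ for $u\notin S$. Label $0$ receives the remaining mass, which is at least $1/2$ for large $n$.

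*Likelihood ratio.* Each level has at most $J$ light labels, and $\pi(0)/\bar\pi(0)\ge1-4J/\nu$. For regular $\iota$ and large $n$,
$$\pi^n(\iota)/\bar\pi^n(\iota)\ge(1-4J/\nu)^n|\Sigma|^{-JL}\ge e^{-5J}n^{-3JL/5}\ge n^{-JL}.$$

*Envelope.* The envelope is at most $Y$, and (1) gives
$$\mathbb EY^r\le1+\sum_s(\epsilon_s/\epsilon_1)^{r+2-\alpha}+2J/M_1\le3.$$
So Assumption 3 holds with $W=2$, and $\mathbb EY^2\le3$.

*Risks.* The additional label cancels $e(v)$ for each head $v$. All heads therefore have the same risk, and every $u\notin S$ has risk larger by at least $1/2$.

Now let $u\ne v$ belong to the chain headed by $v$, and let $s$ be the first level at which their words differ. Then $X_u=X_v$ at label $0$, at the additional label and at all earlier levels. At level $s$, we have $X_v-X_u=1/m_s$ except at one light label, where it equals $-(m_s-1)/m_s$. At least $m_s-J$ labels of this level are not light. Consequently,
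$$R(h_u)-R(h_v)\ge\epsilon_s\Big(1-\frac{J+1}{m_s}\Big)-J\sum_{j>s}\epsilon_j\ge\frac{\epsilon_s}2 .$$
Hence the heads are optimal and the first assertion holds.

*Bernstein condition.* For the same $u$ and $v$, (1) gives
$$\mathbb E[\ell(h_u)-\ell(h_v)]^2\le\frac{2\nu\epsilon_s^2}{m_s}+\sum_{j>s}\frac{M_j}\nu(\nu\epsilon_j)^2\le3\epsilon_s^\alpha+\sum_{j>s}\epsilon_{j-1}^\alpha\le5\epsilon_s^\alpha\le10\Delta(h_u)^\alpha .$$
For $u\notin S$ and any head $v$, the left side is at most $3\le6\Delta(h_u)^\alpha$. Take the chains as cells, and add the indices outside $S$ to one of them. ∎

### Proof of Lemma 2

Let $\mathcal U$ be the family of sets $U$ in (3), so that $|\mathcal U|\le d^t$. Introduce a real variable $c(\omega,U,\tau)$ for each $\omega$, each $U\in\mathcal U$ and each $\tau\in\Sigma^U$. Define
$$F_c(\sigma)=\sum_{\omega,U}e^{c(\omega,U,\sigma_U)}f_\omega(\sigma),\qquad\Phi(c)=\mathbb E\Big[\log F_c(\sigma)-\frac1{K|\mathcal U|}\sum_{\omega,U}c(\omega,U,\sigma_U)\Big].$$
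The logarithm of a sum of positive terms is at least the average of their logarithms, so $\Phi$ is bounded below. At a minimizer of $\Phi(c)+\eta\|c\|^2$, we have $\|\nabla\Phi\|=2\eta\|c\|\le2\sqrt{\eta(\Phi(0)-\inf\Phi)}$. The gradient can thus be made arbitrarily small. Its coordinates are
$$|\Sigma|^{-|U|}\Big(e^{c(\omega,U,\tau)}\,\mathbb E[f_\omega/F_c\mid\sigma_U=\tau]-\frac1{K|\mathcal U|}\Big).$$
Hence, for some $c$, we have $e^{c(\omega,U,\tau)}\mathbb E[f_\omega/F_c\mid\sigma_U=\tau]\ge1/\Gamma$ for all $(\omega,U,\tau)$. The definition of $F_c$ gives $e^{c(\omega,U,\sigma_U)}f_\omega/F_c\le1$. Take $\lambda=1/F_c$. ∎

### Proof of Lemma 3

Every real function $f$ on a power of $\Sigma$, with the uniform measure, has an orthogonal (Hoeffding) decomposition $f=\sum_Vf^V$. Here $f^V$ depends only on the coordinates in $V$, and $\mathbb E[f\mid\sigma_U]=\sum_{V\subset U}f^V$. Put $f^{=i}=\sum_{|V|=i}f^V$. We use the hypercontractive inequality [20, Theorem 10.21] in the form
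$$\|f^{=i}\|_q\le(q|\Sigma|)^{i/2}\|f^{=i}\|_2\qquad(q\ge2).$$

Fix $U$ with $1\le|U|<t$, together with values for $\sigma_U$. Let $f$ be the corresponding restriction of $g$, divided by its mean. By (3), $0\le f\le\Gamma$. With $q=\log\Gamma$, this gives $\|f\|_{q/(q-1)}\le\Gamma^{1/q}=e$. By Hölder's inequality,
$$\|f^{=i}\|_2^2=\mathbb E[ff^{=i}]\le e(q|\Sigma|)^{i/2}\|f^{=i}\|_2,\qquad\text{so}\qquad\sum_{|V|=i}\|f^V\|_2^2\le e^2(q|\Sigma|)^i .$$
Call a nonempty set $V\subset[d]\setminus U$ *influential* for this restriction if $\|f^V\|_\infty>(4t)^{-|V|}$. Since $\|f^V\|_2^2\ge|\Sigma|^{-|V|}\|f^V\|_\infty^2$, there are at most $H^i$ influential sets of size $i$, where $H=16e^2t^2|\Sigma|^2q$.

Given $S\ni v$ and $\tau\in\Sigma^S$, start from $U=\{v\}$. As long as $S\setminus U$ contains a set that is influential for the restriction $\sigma_U=\tau_U$, add one such set to $U$. Declare $S$ an exception if this process can reach $U=S$ for some $\tau$.

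To count the exceptions, note that the sizes of the added sets can be chosen in at most $2^{t-1}$ ways. Along the process, the words used for conditioning contribute at most $|\Sigma|^{t-1}$ choices, and the added sets contribute at most $H^{t-1}$. This gives the stated bound $(2|\Sigma|H)^{t-1}$.

If $S$ is not an exception, the process stops at some $U\ne S$. For every $\tau'$ agreeing with $\tau$ on $U$,
$$\Big|\frac{\mathbb E[g\mid\sigma_S=\tau']}{\mathbb E[g\mid\sigma_U=\tau_U]}-1\Big|\le\sum_{i\ge1}\binom ti(4t)^{-i}\le e^{1/4}-1<\frac13 .$$
Any $w\in S\setminus U$ therefore has the required property. ∎

### Proof of Theorem 3

Let $m=\lfloor n^{1/(r+1)}\rfloor$, and take $n$ large enough that $n\le2m^{r+1}$. Call the estimator *accurate* if $\Delta(\hat h)\le m^{-r}/300$. If the theorem fails, the estimator is accurate with probability at least $19/20$ under every distribution (5).

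Choose $x^1,\dots,x^m\in\{1/m,2/m,\dots,1\}^d$, each taking all $m$ values, such that $x^j_j=1$ and $x^j_u=1/m$ for $u\in[m+1]\setminus\{j\}$.

*A moment bound.* Suppose a distribution has finite support and all its atoms have mass at least $1/n$. Let $T$ be the centered sum of $n$ independent copies of $f(Z)$. Since $\max(f-\mathbb Ef)^2\le n\operatorname{Var}f$, we have $\mathbb ET^4\le4(\mathbb ET^2)^2$. Hölder's inequality gives $(\mathbb E|T|)^2\ge\mathbb ET^2/4$. Applying Cauchy–Schwarz to the positive and negative parts of $T$ yields
$$\mathbb P(T\ge0)\ge1/16,\qquad\mathbb P(T\le0)\ge1/16.\tag{7}$$

*Accuracy forces monotonicity.* Fix $x=x^j$ and an integer $1\le N\le m/3$. Define a signed measure and a score by
$$\Xi=\delta_{(x,m)}+(N-1)\delta_{(x,0)}-N\delta_{(x,1)},\qquad G(u)=\int\log Q(z\mid h_u)\,d\Xi(z).$$
We claim that $G(v)>G(u)$ whenever $x_v>x_u$. Since $x$ takes all $m$ values, it suffices to treat $x_v=x_u+1/m$.

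Put $q=m^{2-r}$. Let $P'$ give mass $q/3$ to $(\mathbf 1_{\{u,v\}},1)$, mass $q/3$ to $X=x$ with $Y\sim\mathrm{Bernoulli}(x_u)$, and the rest to $(0,0)$. Let
$$P''=P'+\frac{q}{3m(m-N)}\,\Xi .$$
Under $P''$, given $X=x$, the mean of $Y$ is $x_v$, the probability of $Y=1$ is at least $1/(2m)$, and the probability of $Y=m$ lies in $[m^{-2},\frac32m^{-2}]$. Thus $P'$ and $P''$ satisfy (5), with true indices $u$ and $v$ respectively. All their atoms have mass at least $m^{-r}/3\ge1/n$.

Under either law, accuracy bounds the prediction errors at $\mathbf 1_{\{u,v\}}$ and at $x$ by $1/(10m)$. The first bound leaves posterior mass at most $1/(10m)$ outside $\{u,v\}$. The second then leaves mass at most $1/5$ on the false member of the pair. So the true member has strictly larger posterior mass, and both members have positive prior mass.

Write $\log(p_D(h_v)/p_D(h_u))=b+\sum_if(Z_i)$, where $f=\log Q(\cdot\mid h_v)-\log Q(\cdot\mid h_u)$. Since $1/16>1/20$, (7) implies
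$$b+n\,\mathbb E_{P'}f<0<b+n\,\mathbb E_{P''}f .$$
Therefore $\int f\,d\Xi>0$, which proves the claim.

*Monotonicity forces an error.* Under $P_0$, let $X=x^j$ with probability $m/(6n)$ for each $j\le m$, and let $(X,Y)=(0,0)$ otherwise. Given $X=x^j$, let $Y=m$ with probability $m^{-2}$ and $Y=0$ otherwise. Obtain $P_j$ by setting $Y=1$ whenever $X=x^j$. These laws satisfy (5), with true indices $m+1$ and $j$ respectively. Under each of them, accuracy bounds the prediction error at $x^j$ by $1/5$.

Draw $D$ from $P_0$, and obtain $D^j$ by changing every response at $x^j$ to $1$. Then $D^j$ is a sample from $P_j$. Let $N_j$ be the number of observations at $x^j$. By Markov's and Chebyshev's inequalities, with probability at least $1-\frac1{20}-\frac16-\frac{24}m$, all of the following hold:

- the estimator computed from $D^j$ is accurate for $P_j$;
- no response in $D^j$ equals $m$;
- $m/12\le N_j\le m/3$.

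Given such a $D^j$, exactly one response of $D$ at $x^j$ equals $m$ with probability
$$N_jm^{-2}(1-m^{-2})^{N_j-1}\ge\frac1{12m}\Big(1-\frac1{3m}\Big).$$
In that case $p_D\propto p_{D^j}e^{G}$, where $G$ is the score for $x=x^j$ and $N=N_j$. By the claim, $x^j_u$ and $e^{G(u)}$ are similarly ordered in $u$, so their covariance under $p_{D^j}$ is nonnegative. Consequently,
$$\hat h_D(x^j)\ge\hat h_{D^j}(x^j)\ge\frac45>\frac1m+\frac15,$$
and the estimator is not accurate for $P_0$.

These events are disjoint for different $j$, because the only response equal to $m$ lies at $x^j$. Their total probability is at least
$$\frac1{12}\Big(1-\frac1{3m}\Big)\Big(\frac{47}{60}-\frac{24}m\Big),$$
which exceeds $1/20$ for large $n$. This is a contradiction. ∎
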